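# Neuron Ordering and the Convex Relaxation of Hybrid Zonotope Reachable Sets for Shallow Neural Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachable sets of a linear plant with a ReLU network controller can be computed exactly as hybrid zonotopes by splitting the neurons one at a time. The order of the splits does not affect the set, but it does affect its convex relaxation. This paper determines by how much, for one time step, a convex initial set and one hidden layer of $m$ neurons. The relaxation is described exactly by martingales and, contrary to an earlier claim, can be larger than the convex hull. If each neuron has gain at most one and the initial set has radius $r$, a bad order can leave a Hausdorff gap of order $rm$. A uniformly random order leaves an expected gap of at most $4r\sqrt m$ in every dimension. When the dimension may grow with $m$, no choice of order improves this worst-case rate. For a fixed plant with $n\ge2$ states, a nonzero input matrix and a full-dimensional initial set, the worst-case gap of the best order is $m^{(n+1)/(2n+4)+o(1)}$. For the double integrator this is $m^{3/8+o(1)}$.

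## I. Introduction

Safety verification of a neural feedback system requires bounds on its reachable sets. These sets are nonconvex, so they are commonly replaced by convex relaxations. A loose relaxation raises false alarms, and it is therefore important to know how far a relaxation can lie from the convex hull.

Many relaxations of ReLU networks have been studied. The limitations of treating neurons separately were examined in [4]. Ideal formulations of one neuron were given in [5], and small groups of neurons were treated jointly in [6]. It was shown in [7] that even the exact convex hull of each layer can be arbitrarily loose for a deep network. The analyzer of [8] splits the current set at one neuron, joins the two pieces, and proceeds to the next neuron.

Zhang and Xu [1] perform such splits exactly with hybrid zonotopes [2], [3]. They obtain a convex set by relaxing the binary factors, and Theorem 2 of their October 2022 preprint asserts that this set is the convex hull. Later work noted that intersections can destroy this property, and recovered the hull by reformulating the entire representation [9], [10]. These works do not quantify the error of the original relaxation. To our knowledge, its dependence on the order of the neurons has not been considered.

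In this work we study that dependence for one hidden layer, a convex initial set and one time step. There are three contributions. (i) The relaxation is characterized by martingales. This disproves [1, Theorem 2] and shows that, for a single-input plant, intersecting the relaxations from two orders recovers the hull. (ii) A random order is shown to replace the $\ell_1$ norm of the neuron gains by their $\ell_2$ norm in the error bound. Matching lower bounds are given when the dimension is unrestricted. (iii) The worst-case exponent of the best order is determined in every fixed dimension $n\ge2$. Two examples illustrate the effects over several time steps.

## II. Preliminaries & Problem Statement

### A. Hybrid Zonotopes

We write $|\cdot|$ for the Euclidean norm and $d_H$ for the Hausdorff distance.

**Definition 1** ([2]). A *hybrid zonotope* is a set represented as
$$\mathcal Z=\{\mathbf c+\mathbf G^c\xi^c+\mathbf G^b\xi^b:\ \xi^c\in[-1,1]^{n_g},\ \xi^b\in\{-1,1\}^{n_b},\ \mathbf A^c\xi^c+\mathbf A^b\xi^b=\mathbf b\}.$$
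Its *relaxation* $\operatorname{rel}\mathcal Z$ is obtained by allowing $\xi^b\in[-1,1]^{n_b}$.

The relaxation depends on the representation. We use the set operations exactly as printed in [1, Lemmas 2 and 3].

**Lemma 1.** Relaxation commutes with affine maps. If a half-space $\mathcal H$ meets $\operatorname{rel}\mathcal Z$, then $\operatorname{rel}(\mathcal Z\cap\mathcal H)=(\operatorname{rel}\mathcal Z)\cap\mathcal H$. If $\operatorname{rel}\mathcal Z$ and $\operatorname{rel}\mathcal W$ are nonempty, then $\operatorname{rel}(\mathcal Z\cup\mathcal W)=\operatorname{conv}(\operatorname{rel}\mathcal Z\cup\operatorname{rel}\mathcal W)$.

*Proof.* The first claim is immediate. The intersection identity imposes the inequality of $\mathcal H$, together with an opposite bound that holds on the whole cube of factors.

For the union, write the new binary factor as $2\lambda-1$ and put
$$\eta_z=(\xi_z^c,\ \xi_z^b+(1-\lambda)\mathbf 1),\qquad \eta_w=(\xi_w^c,\ \xi_w^b+\lambda\mathbf 1).$$
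After the slack factors are eliminated, the relaxed constraints are $\|\eta_z\|_\infty\le\lambda$ and $[\mathbf A_z^c\ \mathbf A_z^b]\eta_z=\lambda\mathbf b_z$, and the same for $w$ with $1-\lambda$. The represented point is
$$\lambda\mathbf c_z+[\mathbf G_z^c\ \mathbf G_z^b]\eta_z+(1-\lambda)\mathbf c_w+[\mathbf G_w^c\ \mathbf G_w^b]\eta_w .$$
This is Balas's description of the convex hull [11]. ∎

### B. Problem Statement

Consider the plant $x(t+1)=A_dx(t)+B_du(t)$ with $x(t)\in\mathbb R^n$, controlled by a ReLU network with one hidden layer. The closed-loop map is
$$f(x)=A_dx+c_0+\sum_{i=1}^m c_i\,g_i(x),\qquad g_i(x)=\max\{0,w_i^Tx+b_i\},$$
where the vectors $c_i$ lie in the range of $B_d$. The *gain* of neuron $i$ is $a_i=|c_i||w_i|$, and we put $s(a)=\|a\|_1-\|a\|_\infty$. The initial set $\mathcal X$ is a constrained zonotope ($n_b=0$) inside a ball $\mathcal B$ of radius $r$.

Algorithm 1 and Theorem 1 of [1] act on the vector formed by $x$ and the pre-activations. For each neuron that changes sign, they intersect the current set with the two half-spaces of that neuron, apply the ReLU, and take the union.

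An *order* is a permutation $\sigma$ of $[m]=\{1,\dots,m\}$. We index it backwards, so that $\sigma(m)$ is processed first and $\sigma(1)$ last. Unprocessed coordinates are affine in $x$ and can be omitted. By Lemma 1, the successive relaxations are
$$\mathcal P_{m+1}=\mathcal X,\qquad \mathcal P_k=\operatorname{conv}\{(x,g_{\sigma(k)}(x),y):(x,y)\in\mathcal P_{k+1}\}.\tag{1}$$
This also holds for neurons that do not change sign. The relaxed reachable set $\mathcal K_\sigma(\mathcal X)$ is the image of $\mathcal P_1$ under $(x,y)\mapsto A_dx+c_0+\sum_kc_{\sigma(k)}y_k$. Its *gap* is
$$\Delta(\sigma)=d_H\big(\mathcal K_\sigma(\mathcal X),\operatorname{conv}f(\mathcal X)\big).$$

**Problem 1** (Exact description). Characterize $\mathcal K_\sigma(\mathcal X)$.

**Problem 2** (Neuron ordering). Determine how large the gap can be for the worst order, a random order and the best order.

## III. Exact Description of the Relaxation

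In this section we consider Problem 1. Recall that $X_1,\dots,X_m$ is a martingale if $\mathbb E[X_{k+1}\mid X_1,\dots,X_k]=X_k$ for all $k<m$.

**Theorem 1.** The set $\mathcal K_\sigma(\mathcal X)$ consists of the points
$$\mathbb E\Big[A_dX_1+c_0+\sum_{k=1}^mc_{\sigma(k)}\,g_{\sigma(k)}(X_k)\Big],\tag{2}$$
where $X_1,\dots,X_m$ is a martingale with values in $\mathcal X$.

*Proof.* We show by downward induction that $\mathcal P_k$ is the set of expectations of $(X_k,g_{\sigma(k)}(X_k),\dots,g_{\sigma(m)}(X_m))$ over martingales in $\mathcal X$. For $k=m$ this is (1).

Let $k<m$. A point of $\mathcal P_k$ is a finite convex combination of points $(x,g_{\sigma(k)}(x),y)$ with $(x,y)\in\mathcal P_{k+1}$. Draw one of them according to its weight, set $X_k=x$, and continue with a martingale representing $(x,y)$. The continuation has mean $x$, so the whole sequence is a martingale.

Conversely, given $X_k$, the remaining terms form a martingale with mean $X_k$. Their conditional expectations therefore give a point of $\mathcal P_{k+1}$. Inserting $g_{\sigma(k)}(X_k)$ and averaging gives a point of the compact convex set $\mathcal P_k$. ∎

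The convex hull corresponds to $X_1=\dots=X_m$. The gap arises because different neurons see different terms of the martingale.

Put $u_i(k)=\mathbb Eg_i(X_k)$. By Jensen's inequality, $u_i$ is nondecreasing. Since $\max\{0,y\}=(y+|y|)/2$ and $\mathbb E|X_m-X_1|^2\le r^2$,
$$0\le u_i(m)-u_i(1)\le r|w_i|/2.\tag{3}$$

**Proposition 1.** (i) Every order satisfies $\Delta(\sigma)\le r\,s(a)/2$.

(ii) If all neurons with $p^Tc_i<0$ are processed before all neurons with $p^Tc_i>0$, then $p^Tx$ has the same maximum on $\mathcal K_\sigma(\mathcal X)$ as on $f(\mathcal X)$.

(iii) For a single-input plant, let $\sigma$ sort the output weights and let $\sigma'$ be its reverse. Then $\mathcal K_\sigma(\mathcal X)\cap\mathcal K_{\sigma'}(\mathcal X)=\operatorname{conv}f(\mathcal X)$.

*Proof.* Compare (2) with $\mathbb Ef(X_k)\in\operatorname{conv}f(\mathcal X)$. For (i), let $k$ be the position of a neuron of largest gain and use (3). For (ii), choose $k$ so that the neurons with $p^Tc_i>0$ have positions at most $k$ and those with $p^Tc_i<0$ have positions at least $k$. Moving all neurons to position $k$ cannot decrease the objective, because each $u_i$ is nondecreasing. In (iii), every $p$ satisfies (ii) for one of the two orders. ∎

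**Remark 1.** Martingale descriptions of iterated convex hulls go back to Aumann and Hart [12]. For $n=1$, the numbers $u_i(k)$ are prices of call options with different maturities [13]. In lift-and-project [10], [11], each disjunction selects faces of the current set, and the final result is exact for every order. The splits in (1) cut through the set, which is why the proof of [1, Theorem 2] fails. The exactness of the unrelaxed set is unaffected.

## IV. Gap Reduction by Neuron Ordering

In this section we consider Problem 2. Give the neurons distinct times $\tau_i\in(0,1)$, and define $\sigma$ by $\tau_{\sigma(1)}<\dots<\tau_{\sigma(m)}$. A martingale in (2) extends to one indexed by $t\in[0,1]$, with neuron $i$ evaluated at time $\tau_i$. The extension can be chosen to change only at finitely many deterministic rational times. Compare (2) with $\int_0^1\mathbb Ef(X_t)\,dt\in\operatorname{conv}f(\mathcal X)$. The affine terms cancel, so
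$$\Delta(\sigma)\le\Psi(\tau):=\sup\Big|\sum_{i=1}^mc_i\Big(u_i(\tau_i)-\int_0^1u_i(t)\,dt\Big)\Big|.\tag{4}$$
Here $u_i(t)=\mathbb Eg_i(X_t)$, and the supremum is over all such martingales in $\mathcal B$. The resulting functions $u$ form a separable set in the uniform norm, so $\Psi$ is measurable.

### A. Random Orders

The main tool is a contraction inequality for martingales. For constant martingales it is essentially due to Maurer [14], whose one-step argument we use. The extension works because linear functions pass unchanged from one term of a martingale to the next.

**Lemma 2.** Let $h_1,\dots,h_m$ be continuous functions on a compact convex set $\mathcal C$. Let $\ell_1,\dots,\ell_m$ be independent symmetric random linear functions, each taking finitely many values, with
$$|h_k(z)-h_k(z')|\le\mathbb E|\ell_k(z-z')|\qquad(z,z'\in\mathcal C).$$
Then, for independent uniform signs $\varepsilon_k$,
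$$\mathbb E_\varepsilon\sup_{(Z_k)}\sum_k\varepsilon_k\,\mathbb Eh_k(Z_k)\le\mathbb E\sup_{z\in\mathcal C}\sum_k\ell_k(z).$$
The first supremum is over martingales in $\mathcal C$, which may depend on all the signs.

*Proof.* For any bounded function $V$ on $\mathcal C$,
$$\begin{aligned}
2\,\mathbb E\sup(V+\varepsilon_kh_k)&=\sup_{z,z'}\big[V(z)+V(z')+h_k(z)-h_k(z')\big]\\
&\le\mathbb E\sup_{z,z'}\big[V(z)+V(z')+|\ell_k(z-z')|\big]\\
&=2\,\mathbb E\sup(V+\ell_k).
\end{aligned}\tag{5}$$
The last equality uses the symmetry in $z,z'$ and the symmetry of $\ell_k$.

Let $V_k(z)$ be the supremum of $\sum_{j\ge k}\varepsilon_j\mathbb Eh_j(Z_j)$ over martingales with mean $z$, and let $V_{m+1}=0$. Put $\Lambda_k=\ell_1+\dots+\ell_k$, with the $\ell_j$ independent of the signs. Conditioning on $Z_k$ and using $\Lambda_{k-1}(\mathbb EZ_k)=\mathbb E\Lambda_{k-1}(Z_k)$ gives
$$\sup(\Lambda_{k-1}+V_k)\le\sup(\Lambda_{k-1}+\varepsilon_kh_k+V_{k+1}).$$
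The function $\Lambda_{k-1}+V_{k+1}$ is independent of $\varepsilon_k$ and $\ell_k$. Hence (5) yields
$$\mathbb E\sup(\Lambda_{k-1}+V_k)\le\mathbb E\sup(\Lambda_k+V_{k+1}).$$
Combine these inequalities for $k=1,\dots,m$. ∎

**Theorem 2.** For a uniformly random order and every $\lambda\ge0$,
$$\mathbb E\,\Delta(\sigma)\le4r\|a\|_2,\qquad \Pr\big\{\Delta(\sigma)>(4+\lambda)r\|a\|_2\big\}\le e^{-8\lambda^2}.$$
Both bounds also hold for the supremum of the gap over all initial sets $\mathcal X\subset\mathcal B$.

*Proof.* Take the $\tau_i$ independent and uniform. By (4), it suffices to bound $\Psi$, which does not depend on $\mathcal X$. Center $\mathcal B$ at the origin and put $\phi_i(x)=(|w_i^Tx+b_i|-|b_i|)/2$. The difference $u_i(t)-\mathbb E\phi_i(X_t)$ is constant in $t$. Symmetrization with an independent copy of $\tau$ therefore gives
$$\mathbb E\Psi\le2\,\mathbb E_{\tau,\varepsilon}\sup_{(X_t),\,|p|\le1}\ \sum_i\varepsilon_i\,(p^Tc_i)\,\mathbb E\phi_i(X_{\tau_i}).$$

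Fix $\tau$ and list the neurons by increasing time. Apply Lemma 2 on $\mathcal B\times\{|p|\le1\}$ with
$$h_i(x,p)=(p^Tc_i)\phi_i(x),\qquad \ell_i(x,p)=\varepsilon_i'|c_i|\,w_i^Tx+\varepsilon_i''\,r|w_i|\,c_i^Tp,$$
where $\varepsilon_i',\varepsilon_i''$ are new independent signs. Since $|\phi_i|\le r|w_i|/2$ on $\mathcal B$,
$$|h_i(x,p)-h_i(x',p')|\le\tfrac12|c_i||w_i^T(x-x')|+\tfrac12r|w_i||c_i^T(p-p')|.$$
The hypothesis of the lemma follows from $\mathbb E|\varepsilon'\alpha+\varepsilon''\beta|=\max\{|\alpha|,|\beta|\}$. Moreover,
$$\mathbb E\sup\sum_i\ell_i=r\,\mathbb E\Big|\sum_i\varepsilon_i'|c_i|w_i\Big|+r\,\mathbb E\Big|\sum_i\varepsilon_i''|w_i|c_i\Big|\le2r\|a\|_2 .$$
This proves the first bound. By (3), changing $\tau_i$ changes $\Psi$ by at most $ra_i/2$. McDiarmid's inequality gives the second bound. ∎

The next result shows that Proposition 1(i) and Theorem 2 are together optimal up to absolute constants, for every list of gain bounds.

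**Theorem 3.** Let $m\ge2$, $a_1\ge\dots\ge a_m>0$ and $r>0$. Among single-input systems with gains at most $a_i$ and a box of circumradius $r$ as initial set:

(i) there is one with $n=1$ for which some order has $\Delta(\sigma)\ge r\,s(a)/4$;

(ii) there is one with $n\le m/2$ for which every order has $\Delta(\sigma)\ge\frac r7\min\{\|a\|_2,s(a)\}$.

*Proof.* Take $A_d=0$ and $B_d=e_1$. Each neuron will be a multiple of some $\max\{0,x_j\}$. The weights on each coordinate will sum to zero, so that $f=0$.

For (i), give neurons $2j-1$ and $2j$ the weights $a_{2j}$ and $-a_{2j}$. List the negative neurons first in $\sigma$. Let the martingale jump from $0$ to $\pm r$ at the first positive neuron. Then (2) equals $\frac r2\sum_ja_{2j}\ge r\,s(a)/4$.

For (ii), suppose that coordinate $j$ carries one neuron of weight $\beta_j>0$ and negative neurons of total weight $-\beta_j$. Let $\mathcal X=\prod_j[-\rho_j,\rho_j]$ with $\rho=r\beta/\|\beta\|_2$. Given any order, let each coordinate jump independently from $0$ to $\pm\rho_j$. In one martingale it jumps at its positive neuron, and in a second immediately afterwards. The two values of (2) differ by $\sum_j\beta_j\rho_j/2$. Hence $\Delta(\sigma)\ge r\|\beta\|_2/4$.

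Pairing consecutive neurons gives $\|\beta\|_2^2\ge\frac12\sum_{i\ge2}a_i^2$. Using one coordinate gives $\beta_1=\min\{a_1,s(a)\}$. Since
$$\min\{\|a\|_2,s(a)\}^2\le\min\{a_1,s(a)\}^2+\sum_{i\ge2}a_i^2,$$
one of the two choices has $\sqrt3\,\|\beta\|_2\ge\min\{\|a\|_2,s(a)\}$. Finally, $4\sqrt3<7$. ∎

Over several steps, suppose that the binary factors are relaxed after each step. Starting from $\mathcal K_0=\mathcal L_0=\mathcal X$, define
$$\mathcal K_{t+1}=\mathcal K_{\sigma_t}(\mathcal K_t),\qquad\mathcal L_{t+1}=\operatorname{conv}f(\mathcal L_t).$$
The sets $\mathcal L_t$ are the smallest obtainable by propagating one convex set of states per step.

**Proposition 2.** Let $f$ be $\gamma$-Lipschitz and let the orders $\sigma_t$ be independent and uniform. Let $r_t$ be the circumradius of $\mathcal L_t$ and put $e_t=\mathbb E\,d_H(\mathcal K_t,\mathcal L_t)$. Then
$$e_{t+1}\le(\gamma+4\|a\|_2)\,e_t+4\|a\|_2\,r_t.$$
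If $f(0)=0$, then also $\mathbb E\max_{\mathcal K_t}|x|\le(\gamma+4\|a\|_2)^t\max_{\mathcal X}|x|$.

*Proof.* Condition on $\mathcal K_t$ and let $d=d_H(\mathcal K_t,\mathcal L_t)$. The set $\mathcal K_t$ has radius at most $r_t+d$, and $d_H(\operatorname{conv}f(\mathcal K_t),\mathcal L_{t+1})\le\gamma d$. Apply Theorem 2 and the triangle inequality. The second claim follows in the same way with balls centered at the origin. ∎

### B. Optimal Orders in Fixed Dimension

Theorem 3(ii) lets the dimension grow. For a fixed plant, a designed order does polynomially better than a random one.

**Theorem 4.** Fix $n\ge2$, matrices $A_d$ and $B_d\ne0$, and an initial set $\mathcal X$ with nonempty interior. Over one-hidden-layer controllers with $m$ neurons of gain at most one,
$$\sup_f\ \min_\sigma\ \Delta(\sigma)=m^{\frac{n+1}{2n+4}+o(1)}.$$
The upper bound holds with a polylogarithmic factor in place of $m^{o(1)}$.

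We prove the upper bound here and the lower bound in Section IV-C. The order is built by repeated halving, in the spirit of discrepancy methods for zonoids and shallow networks [17], [18]. Put $\chi_i(x)=1$ if $w_i^Tx+b_i>0$ and $\chi_i(x)=0$ otherwise. Two known results are needed.

**Lemma 3.** (i) [15] Any $k$ neurons on $\mathbb R^n$ can be listed so that, for every $x$, the sequence $\chi_i(x)$ changes value $O(k^{1-1/n}\log 2k)$ times.

(ii) [16] For vectors $v_i$ of norm at most one, there are random signs $\varepsilon_i$ such that $\mathbb E\exp(\theta^T\sum_i\varepsilon_iv_i)\le e^{C|\theta|^2}$ for all $\theta$. Here $C$ is an absolute constant.

*Proof of the upper bound in Theorem 4.* Normalize so that $|w_i|=1$ and $|c_i|\le1$. In this proof, $\lesssim$ hides powers of $\log m$ and constants depending on $n$ and $r$.

Let $\mathcal D\subset[0,1]^m$ consist of the all-ones vector and the vectors
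$$d_i(x,z,v)=|\chi_i(z)-\chi_i(x)|\,|w_i^Tv|,\qquad |v|=1.$$
There are $O(m^n)$ activation patterns, so $\mathcal D$ has a $1/m$-net of size $m^{O(n)}$ in the maximum norm. Write $d(I)=\sum_{i\in I}d_i$. For $v=(y-x)/|y-x|$,
$$g_i(y)-g_i(x)-\chi_i(x)w_i^T(y-x)=|y-x|\int_0^1d_i\big(x,x+s(y-x),v\big)\,ds.\tag{6}$$
With $x=X_t$, $y=X_{t'}$ and $t<t'$, the left side has expectation $u_i(t')-u_i(t)$.

*Step 1: one halving.* Every $I\subset[m]$ has signs $\varepsilon_i$ such that, for all $x$ and all $d\in\mathcal D$,
$$\Big\|\sum_{i\in I}\varepsilon_i\chi_i(x)c_iw_i^T\Big\|\lesssim|I|^{\frac12-\frac1{2n}},\tag{7}$$
$$\Big|\sum_{i\in I}\varepsilon_id_i\Big|+\Big|\sum_{i\in I}\varepsilon_id_ic_i\Big|\lesssim1+\sqrt{d(I)}.\tag{8}$$

To see this, list $I$ as in Lemma 3(i). Each set $\{i\in I:\chi_i(x)=1\}$ is then a disjoint union of $\lesssim|I|^{1-1/n}$ dyadic intervals $J$ of the list. Apply Lemma 3(ii), after rescaling, to the vectors $\big(e_i,(\mathbf 1_{i\in J}\,c_iw_i^T)_J\big)$, which have norm $\lesssim1$.

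Each scalar entry in (7) is a linear function of their signed sum, of norm $\lesssim|I|^{1/2-1/(2n)}$. Each scalar entry in (8) is such a function of norm at most $\sqrt{d(I)}$. A union bound over the activation patterns and the net proves both claims.

*Step 2: the order.* Assign the time interval $[0,1]$ to $[m]$. Split each set by its signs, giving the earlier half of its interval to $\varepsilon_i=-1$ and the later half to $\varepsilon_i=1$. Stop when the number of sets first exceeds $m^{2/3}$. Give the neurons of each final set distinct times inside its interval.

By (8), a child $I'$ of $I$ satisfies $\sqrt{d(I')}\le\sqrt{d(I)/2}+\operatorname{polylog}m$. Summing a geometric series shows that, at the level with $K$ sets,
$$d(I)\lesssim1+d([m])/K.\tag{9}$$
In particular, $|I|\lesssim m/K$.

*Step 3: the gap.* Fix a martingale in (4). Telescope $u_i(\tau_i)-\int_0^1u_i$ through the averages of $u_i$ over the nested time intervals containing $\tau_i$. Let $t_I$ be the left endpoint of the interval of $I$. The level with $K$ sets contributes the average, over $0\le s\le1/(2K)$, of
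$$\frac12\sum_I\sum_{i\in I}\varepsilon_ic_i\Big[u_i\big(t_I+s+\tfrac1{2K}\big)-u_i(t_I+s)\Big].\tag{10}$$

For fixed $s$, these increments are taken over nonoverlapping intervals. Let $\delta_I$ be the expected norm of the martingale increment on the interval belonging to $I$. Let $M_I$ be the increment of $\sum_{i=1}^mu_i$ on it. Orthogonality of martingale increments and (3) give
$$\sum_I\delta_I\le r\sqrt K,\qquad\sum_IM_I\le rm.$$

Inequality (7) bounds the Lipschitz constant of $\sum_{i\in I}\varepsilon_ic_ig_i$. Hence (10) has norm
$$\lesssim\sqrt K\,(m/K)^{\frac12-\frac1{2n}}=\sqrt m\,(K/m)^{\frac1{2n}}.\tag{11}$$
On the other hand, (8) and (9) give $|\sum_{i\in I}\varepsilon_id_ic_i|\lesssim\lambda+d([m])/(K\lambda)$ for every $\lambda\ge1$. Integrate this as in (6) and take $\lambda=m^{1/2}K^{-3/4}$. Then (10) has norm
$$\lesssim\sum_I\Big(\lambda\delta_I+\frac{M_I}{K\lambda}\Big)\lesssim\sqrt m\,K^{-1/4}.\tag{12}$$
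Use (11) when $K\le m^{2/(n+2)}$ and (12) otherwise. Each of the $O(\log m)$ levels contributes $\lesssim m^{(n+1)/(2n+4)}$.

Finally, $u_i(\tau_i)$ differs from the average of $u_i$ over its final interval by at most the increment of $u_i$ there. By (6) and (9), these errors total $\lesssim\sqrt K+m/K\lesssim m^{1/3}$, which is smaller. ∎

### C. Lower Bound in Fixed Dimension

We construct a controller whose neurons nearly cancel as a whole, while no block of a certain length cancels as well.

Fix $0<\eta<1/100$, let $\delta\to0$, and put $Q=\delta^{-\eta}$. Constants may depend on $n$ and $\eta$. Write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. A *kink* $j$ is an affine function $\zeta_j(x)=x_1+\theta^Ty-b$ with
$$\theta\in(Q\delta\mathbb Z\cap[0,1])^{n-1},\qquad b\in\{5\delta k:1\le k\le3\lfloor1/(15\delta)\rfloor\}.$$
There are $D\asymp(Q\delta)^{1-n}$ directions $\theta$ and $N\asymp D/\delta$ kinks. In each direction, group consecutive kinks into triples. Give each triple the weights $\pm(\frac12,-1,\frac12)$ with an independent uniform sign, and let $\beta_j$ be the weight of kink $j$. Put
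$$L=\lfloor N/Q^{24}\rfloor,\qquad U=QL\delta/\sqrt D,\qquad\Omega=\mathbb R\times[0,1]^{n-1}.$$

**Lemma 4.** With probability $1-o(1)$, every multiset $J$ of $L$ kinks satisfies
$$\int_\Omega|h_J|\ge U,\qquad\text{where }h_J=\sum_{j\in J}\beta_j\max\{0,1-|\zeta_j|/\delta\}.$$

*Proof.* Suppose that $\int_\Omega|h_J|<U$. We show that a short string then determines many of the random signs. The sampling in Step 3 is a form of Maurey's empirical method [19].

*Step 1: recovering coefficients.* Let $z_j$ be $\beta_j$ times the multiplicity of $j$ in $J$. Fix an integer $p\ge10n/\eta$. Let $\rho$ be the $p$-th derivative of a nonzero smooth function supported in $[-\frac12,\frac12]$, scaled so that $\int|\rho|=1$. Let $\kappa$ be the convolution of $\rho$ with $\max\{0,1-|\cdot|\}$. Let $0\le\psi\le1$ be a nonzero smooth function supported in $(0,1)^{n-1}$. Define
$$\omega_j(x)=\kappa(\zeta_j(x)/\delta)\,\psi(y),\qquad v=\sum_jz_j\omega_j.$$
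Then $|\omega_j|\le1$. The function $v$ arises from $h_J$ by convolution in $x_1$ and multiplication by $\psi$, so $\int|v|<U$.

We have $\int\omega_j^2=\alpha\delta$ for a constant $\alpha>0$. Distinct kinks with the same direction give disjoint supports. For different directions, integration in $x_1$ gives
$$\int\omega_j\omega_{j'}=\delta\int G\Big(\frac{(\theta-\theta')^Ty-(b-b')}{\delta}\Big)\psi(y)^2\,dy.$$
Here $G$ is the autocorrelation of $\kappa$, so it is the $p$-th derivative of a bounded function. Integrate by parts $p$ times in a coordinate with $|\theta_i-\theta_i'|\ge Q\delta$. The result is $O(Q^{-p})=O(\delta^{10n})$. Thus
$$\int v\,\omega_j=\alpha\delta z_j+O(\delta^{9n}).\tag{13}$$

At most $L$ coefficients are nonzero, and $\sum_j|z_j|\ge L/2$. Comparing their decreasing rearrangement with the harmonic series gives a set $S$ of $q\le L$ kinks with
$$\alpha\delta|z_j|\ge t:=\frac{\alpha\delta L}{2q(1+\ln L)}\qquad(j\in S).$$
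For small $\delta$ we have $t\ge\delta^2$. Then (13) gives $t\le2U$, and hence $q\ge\delta^{-1/4}$.

*Step 2: few points lie in many slabs.* Let $T_j=\{x\in\Omega:|\zeta_j(x)|\le2\delta\}$. Let $E$ be the set of points lying in more than $DQ^{-4}$ of the slabs $T_j$ with $j\in S$.

A point lies in at most one slab of each direction. Two points at distance $d\ge\delta$ share $O(DQ\delta/d)$ slabs. This is trivial if $d=O(\delta)$. Otherwise, a shared slab forces $d=O(1)$ and forces some $y$-coordinate of the points to differ by a constant multiple of $d$. Once the other coordinates of $\theta$ are fixed, the corresponding coordinate lies in an interval of length $O(\delta/d)$. This interval contains a fraction $O(Q\delta/d)$ of its possible values.

Suppose that $E$ contains $k$ points whose values in one coordinate are $\delta$-separated. Count their incidences with the slabs of $S$. By the Cauchy–Schwarz inequality,
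$$(kDQ^{-4})^2\le q\cdot O\big(kDQ\log(1/\delta)\big),$$
so $k=O(Q^{10}q/D)$. This holds for every coordinate. Hence $E$ is covered by $O((Q^{11}q/D)^n)$ grid cubes of side $\delta/Q$. Since $q/D=O(Q^{-24}/\delta)$ and $n\ge2$, this number is
$$O\big(q\,Q^{11n-23(n-1)}\big)=O(q/Q).$$
Let $E'$ be the union of these cubes.

*Step 3: a short description.* On each cube, $\omega_j$ is within $O(Q^{-p})$ of its Taylor polynomial of degree $p-1$. Record the position of each cube and the moments of $v$ of degree less than $p$ on it, each with $O(\log(1/\delta))$ bits. This determines every $\int_{E'}v\,\omega_j$ up to $o(t)$.

Next draw $R=\lceil q/Q\rceil$ independent samples. Each has density $|v|/U$ outside $E'$, and is blank with the remaining probability. For each nonblank sample, record the sign of $v$ and the location $\tilde x$, rounded to precision $\delta^{20n}$. Estimate the integral of $v\,\omega_j$ outside $E'$ by $\frac UR\sum\pm\,\omega_j(\tilde x)$, using the recorded signs. The bias due to rounding is $o(t)$.

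Let $n_j$ count the samples with $\omega_j(\tilde x)\ne0$, and put $\mu_j=\mathbb En_j$. Such a sample was drawn from $T_j\setminus E$, so $\sum_{j\in S}\mu_j\le RDQ^{-4}$. At least half of the kinks in $S$ therefore satisfy
$$\mu_j\le\mu:=2RDQ^{-4}/q\asymp DQ^{-5}.$$
The number $\mu$ grows like a positive power of $1/\delta$. By Bernstein's inequality and a union bound, some outcome has the following properties for all $N$ kinks:

- if $\mu_j\le\mu$, then $n_j\le2\mu$;
- if $\mu_j>4\mu$, then $n_j>2\mu$;
- if $\mu_j\le4\mu$, then the sampling error is
$$O\Big(\frac UR\sqrt{\mu\log(1/\delta)}\Big)=O\Big(\frac{L\delta}{q}\sqrt{\frac{\log(1/\delta)}{Q}}\Big)=o(t).$$

Record this outcome and the number $q$. The whole string has $O((q/Q)\log(1/\delta))$ bits, which is at most $q/12$ for small $\delta$.

*Step 4: counting.* A decoder that knows the kinks, but not their weights, adds the two estimates from Step 3. It reports the sign of the sum whenever $n_j\le2\mu$ and the sum has magnitude at least $t/2$. By (13), every reported sign is that of $\beta_j$. At least $q/2$ kinks are reported, so the decoder determines the signs of at least $q/6$ triples.

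A fixed string does this correctly with probability at most $2^{-q/6}$. The probability that a violating multiset exists is therefore at most
$$\sum_{q\ge\delta^{-1/4}}2^{q/12+1}\,2^{-q/6}=o(1).\qquad∎$$

*Proof of the lower bound in Theorem 4.* After a translation and a dilation, which affect only constants, assume that $\mathcal X\supset[-n-3,5]\times[0,1]^{n-1}$. Put
$$\delta=m^{-1/(n+2)},\qquad K=\lfloor\delta^{-2}/2\rfloor,\qquad H=\lceil KL/N\rceil.$$
Take $H$ copies of each neuron $\beta_j\max\{0,\zeta_j\}$, and let $F$ be their sum. For large $m$ there are $HN\le m$ neurons, and the remaining ones receive weight zero. Apply a fixed small multiple of $F$ through a nonzero column of $B_d$, so that all gains are at most one.

Each triple sums to a function of height $O(\delta)$, and at any point at most one triple per direction is nonzero. Hoeffding's inequality and a polynomial-size net of $\mathcal X$ give, with probability $1-o(1)$,
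$$\max_{\mathcal X}|F|=O\big(H\delta\sqrt{D\log(1/\delta)}\big)=o(K\delta U).\tag{14}$$
Fix signs that satisfy both (14) and Lemma 4.

Let $\sigma$ be any order. Cut its first $KL$ nonzero neurons into consecutive blocks $J_1,\dots,J_K$ of length $L$. The sum $F_k$ of the neurons in $J_k$ satisfies
$$F_k(x+\delta e_1)+F_k(x-\delta e_1)-2F_k(x)=\delta\,h_{J_k}(x).\tag{15}$$

Let $Y_0$ be uniform on $[-n-1,3]\times[0,1]^{n-1}$. Obtain $Y_1,\dots,Y_K$ by independent fair steps $\pm\delta e_1$, stopping when the displacement exceeds one. By Kolmogorov's inequality, the walk never stops with probability at least $1/2$. The unstopped part of each $Y_k$ thus has density at least $1/(2n+8)$ on $[-n,2]\times[0,1]^{n-1}$. This box contains the part of the support of every $h_J$ that lies in $\Omega$.

Define two martingales for (2), labeled $+$ and $-$. They evaluate block $k$ at $Y_k$ if $\pm h_{J_k}(Y_{k-1})>0$, and at $Y_{k-1}$ otherwise. Both evaluate the remaining neurons at $Y_K$. Each samples $Y$ at nondecreasing stopping times, so each is a martingale with mean $\mathbb EY_0$. By (15) and Lemma 4, their expected sums of neuron outputs differ by
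$$\frac\delta2\sum_{k=1}^K\mathbb E\big[\,|h_{J_k}(Y_{k-1})|\,;\ Y_{k-1}\text{ is not stopped}\,\big]\ge\frac{K\delta U}{4n+16}.$$

Thus $\mathcal K_\sigma(\mathcal X)$ has diameter at least a constant times
$$K\delta U\asymp\delta^{-(n+1)/2}\,Q^{-23-(n-1)/2}=m^{\frac{n+1}{2n+4}-O(\eta)}.$$
By (14), the diameter of $\operatorname{conv}f(\mathcal X)$ is $o(K\delta U)$. Hence $\Delta(\sigma)$ is at least a constant times $K\delta U$ for every order. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

## V. Examples

**Example 1.** Let $n=1$, $A_d=0$, $B_d=1$ and $\mathcal X=[-r,r]$. Take the controller
$$\pi(x)=\frac{16}m\sum_{i=1}^ms_i\max\{0,x\},$$
where $m$ is even and half of the signs $s_i$ are positive. The reachable set is $\{0\}$. Put $S_k=\sum_{j\ge k}s_{\sigma(j)}$. Summation by parts in (2), together with (3), gives
$$\mathcal K_\sigma(\mathcal X)=\frac{8r}m\Big[\min_kS_k,\ \max_kS_k\Big].$$
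The endpoints are attained by a single jump from $0$ to $\pm r$. Already for $m=2$, this contradicts [1, Theorem 2].

Now list $m/4$ positive neurons, then all negative ones, then the remaining positive ones. This order gives $\mathcal K_t=[-2^tr,2^tr]$. In contrast, Proposition 2 bounds $\mathbb E\max_{\mathcal K_t}|x|$ under random orders by $(64/\sqrt m)^t\,r$. For large $m$, the order alone decides whether the computed sets diverge or shrink to the origin.

For a random order, $S_{m/2+1}$ is a centered hypergeometric sum with mean absolute value of order $\sqrt m$. The same controller can be placed in any plant of Theorem 4, with its kink through an interior point of $\mathcal X$ and its gains scaled to one. The linear term changes the gap by $O(1)$. Together with the preceding results, this gives Table I.

| Order | Fixed $n\ge2$ | Double integrator | Four states |
|---|---|---|---|
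| Worst | $\Theta(m)$ | $\Theta(m)$ | $\Theta(m)$ |
| Random (mean) | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ |
| Best | $m^{(n+1)/(2n+4)+o(1)}$ | $m^{3/8+o(1)}$ | $m^{5/12+o(1)}$ |

*Table I. Worst-case one-step gap under the assumptions of Theorem 4.*

**Example 2.** Let $f(x_1,x_2)=(x_1,|x_1|-x_2)$, which needs one neuron, and let $\mathcal X=[-1,1]\times\{0\}$. Since $f\circ f$ is the identity, the reachable set at time two is $\mathcal X$. However, $(0,1)\in\mathcal L_1$, so $(0,-1)\in\mathcal L_2$. No order can remove this loss. This is why Proposition 2 compares $\mathcal K_t$ with $\mathcal L_t$ and not with the hull of the exact reachable set.

## VI. Conclusion

We have described the convex relaxation produced by splitting the neurons of one hidden layer in turn. Over one step from a convex set, a random order attains the best dimension-free worst-case gap up to a constant. In each fixed dimension $n\ge2$, the best order has the smaller worst-case exponent $(n+1)/(2n+4)$. These results concern accuracy only, since the representation of [1] is exponential in the number of split neurons for every order. The best-order exponent for $n=1$ and the corresponding questions for deeper controllers remain open.

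## References

[1] Y. Zhang and X. Xu, "Reachability analysis and safety verification of neural feedback systems via hybrid zonotopes," arXiv:2210.03244, October 2022.

[2] T. J. Bird, H. C. Pangborn, N. Jain, and J. P. Koeln, "Hybrid zonotopes: A new set representation for reachability analysis of mixed logical dynamical systems," *Automatica*, vol. 154, 2023.

[3] T. J. Bird and N. Jain, "Unions and complements of hybrid zonotopes," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, "A convex relaxation barrier to tight robustness verification of neural networks," *NeurIPS*, 2019.

[5] R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, and J. P. Vielma, "Strong mixed-integer programming formulations for trained neural networks," *Math. Program.*, vol. 183, 2020.

[6] G. Singh, R. Ganvir, M. Püschel, and M. Vechev, "Beyond the single neuron convex barrier for neural network certification," *NeurIPS*, 2019.

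[7] Y. Mao, Y. Zhang, and M. Vechev, "Expressiveness of multi-neuron convex relaxations in neural network certification," *ICLR*, 2026.

[8] T. Gehr, M. Mirman, D. Drachsler-Cohen, P. Tsankov, S. Chaudhuri, and M. Vechev, "AI²: Safety and robustness certification of neural networks with abstract interpretation," *IEEE Symp. Security and Privacy*, 2018.

[9] J. J. Glunt, J. A. Robbins, D. Silvestre, and H. C. Pangborn, "Sharp hybrid zonotopes: Set operations and the reformulation-linearization technique," arXiv:2503.17483, 2025.

[10] "Verifying invariance of ReLU neural network control systems via constrained zonotopes," arXiv:2612.29361, 2026.

[11] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Appl. Math.*, vol. 89, 1998.

[12] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, vol. 54, 1986.

[13] M. H. A. Davis and D. G. Hobson, "The range of traded option prices," *Math. Finance*, vol. 17, 2007.

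[14] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *Algorithmic Learning Theory*, 2016.

[15] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, vol. 4, 1989.

[16] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," *STOC*, 2018.

[17] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[18] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
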